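# Two Values Are Enough: A Short Proof of the Expressive Power Theorems for Graph Selective Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph selective attention networks (SATs) reweight graph attention by the dissimilarity between nodes. He, Zhou, Ong and Cong characterized the pairs of neighborhoods that the resulting aggregation can never tell apart. In this paper, we give a short proof of their characterization, using only feature maps that take two opposite values. One identity yields all the conditions, for both the contractive and the subtractive mechanism. The proof also gives more, since the attention vector may be fixed in advance. Lastly, we revisit their corollary on the degree term. We prove it for the subtractive mechanism, and show that the contractive case needs a hypothesis on the dissimilarity.

## 1 Introduction

Graph attention networks (GATs) [8] represent a node by a weighted average of the features in its neighborhood. Selective Attention, introduced by He, Zhou, Ong and Cong [3], multiplies each weight by a factor that decreases with the dissimilarity between the two nodes. Averaging loses information, and the main theorems of [3] say exactly what is lost. Two neighborhoods always have the same output if and only if their central features agree, their sets of features agree, and the total factors attached to these features are proportional.

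The proof of necessity in [3] has three stages. A perturbation of the feature map shows that the feature sets agree. The central features are then compared using the irrationality of $e$, in the special case of two features, chosen scores and constant factors. Proportionality is derived last. The argument is repeated for the second mechanism, and the two proofs take more than twenty displayed equations.

Our idea is to send one feature to a vector and every other feature to its negative. The output then records a single number, the odds with which a node attends to the chosen feature. If two central features differ, their odds change at different rates as the vector is scaled. If they agree, the attention scores cancel and the remaining conditions can be read off. Our contributions are the following.

- We prove Theorems 4.1 and 4.2 of [3] by one argument. It has no separate stage for the feature sets, uses no irrationality, and relies on no earlier result.
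- We strengthen both theorems. The conditions are already necessary for any one GAT attention vector whose two halves are nonzero.
- We examine Corollary 4.3 of [3], whose proof assumes that the two neighborhoods have different sizes. We prove this for the subtractive mechanism, and for the contractive mechanism when dissimilarity depends only on features. A counterexample shows that it can fail otherwise.

## 2 Related work

**Expressive power of attention.** Xu et al. [9] bound message passing by the 1-dimensional Weisfeiler–Lehman (1-WL) test, and show that mean aggregation captures the distribution of a multiset. Zhang and Xie [10] characterize the neighborhoods that ordinary attention confuses for all feature maps and all attention functions. Plettenberg et al. [6] also state the sufficiency direction. He, Ong and Bai [2] extend the characterization to structural weights, and the analysis in [3] follows [2, 9, 10]. Dissimilarity-based message passing is developed further in [1]. The characterization proved below is due to [3], as is the general plan, inherited from these predecessors, of testing the equality on suitable feature maps. Our contribution is the choice of test maps and the argument it permits.

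**Probing softmax attention.** Taking ratios to remove a softmax denominator is a standard device, familiar from Luce's choice model [4]. Sarangi et al. [7] use log-ratios on chosen inputs to recover attention parameters. Here the parameters are given and the neighborhood is the unknown. The elementary LeakyReLU identity in Eq. (2) is also known, and is used for graph attention by Ma et al. [5].

## 3 Graph selective attention networks

This section recalls the layer defined in [3].

### 3.1 Notations

Each node $j$ has a feature $c_j$ in a countable set $\mathcal X$. The finite set $\mathcal N_i$ consists of $i$ and its neighbors, and $n_i=|\mathcal N_i|$. Put

$$\mathcal N_i(x)=\{j\in\mathcal N_i:c_j=x\},\qquad \mu_i(x)=|\mathcal N_i(x)|,\qquad \mathsf M_i=\{x:\mu_i(x)>0\}.$$

The multiset of features around $i$ is $X_i=(\mathsf M_i,\mu_i)$. Note that $c_i\in\mathsf M_i$. A *feature map* is any function $g:\mathcal X\to\mathbb R^D$, where $D\ge1$ is fixed.

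### 3.2 Selective Attention layers

A *score function* assigns a real number $m_{cx}$ to each pair of features. The GAT scores with attention vector $(u\parallel v)\in\mathbb R^{2D}$ are

$$m_{cx}=\sigma\big(u^\top g(c)+v^\top g(x)\big).\tag{1}$$

Here $\sigma(\xi)=\max(\xi,\lambda\xi)$ is LeakyReLU with slope $0\le\lambda<1$, so that

$$\sigma(\xi)+\sigma(-\xi)=(1-\lambda)|\xi|.\tag{2}$$

Let $\mathbf S_{ij}$ be real dissimilarities, let $\beta\in(0,1]$, and put $Z_i=\sum_{k\in\mathcal N_i}e^{\mathbf S_{ik}}$. The *Contractive* and *Subtractive apprehension spans* use, respectively, the factors

$$d_{ij}=e^{-\beta\mathbf S_{ij}}\qquad\text{and}\qquad d_{ij}=1-\beta e^{\mathbf S_{ij}}/Z_i.\tag{3}$$

In both cases the aggregation function is

$$h_i=h(c_i,X_i)=\sum_{j\in\mathcal N_i}\alpha_{ij}\,g(c_j),\qquad \alpha_{ij}=\frac{d_{ij}\exp(m_{c_ic_j})}{\sum_{k\in\mathcal N_i}d_{ik}\exp(m_{c_ic_k})}.\tag{4}$$

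This is the formula of [3] after the inner softmax denominator has been cancelled. The subtractive layer is undefined when $\beta=1$ and $n_i=1$, so we exclude that case. In all other cases every $d_{ij}$ is positive.

The full layer adds a degree term, with $\epsilon\in(0,1)$:

$$\tilde h_i=h_i+\frac{\epsilon}{n_i}\,g(c_i).\tag{5}$$

## 4 Theoretical analysis

We first treat Eq. (4) for each span, and then turn to the degree term. The statements are numbered as in [3] and read as in the proofs given there. Thus the function called $\psi$ in [3] is $\exp$, and $\mathbf S$ is arbitrary but fixed. Equality of outputs is required for all feature maps and scores, since a single constant $g$ would confuse every pair of nodes.

With these conventions, the theorems of [3] are the equivalences (a) ⇔ (c) below, and (b) is the strengthening. Appendix A covers the variant in which $\mathbf S$ changes with $g$.

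**Theorem 4.1.** *Fix nonzero $u,v\in\mathbb R^D$. For the Contractive apprehension span and any two nodes $1$ and $2$, the following are equivalent.*

*(a) $h_1=h_2$ for every $g$ and every score function.*

*(b) $h_1=h_2$ for every $g$, with the scores in Eq. (1).*

*(c) $c_1=c_2$, $\mathsf M_1=\mathsf M_2=\mathsf M$, and there is $q>0$ such that, for all $x\in\mathsf M$,*

$$q\sum_{j\in\mathcal N_1(x)}e^{-\beta\mathbf S_{1j}}=\sum_{j\in\mathcal N_2(x)}e^{-\beta\mathbf S_{2j}}.$$

*Proof.* Let $w_i(x)=\sum_{j\in\mathcal N_i(x)}d_{ij}$, and let $\pi_i$ be $w_i$ normalized to have sum $1$. Since $w_i$ is positive exactly on $\mathsf M_i$, condition (c) says that $c_1=c_2$ and $\pi_1=\pi_2$. Grouping equal features in Eq. (4) gives

$$h_i=\frac{\sum_x\pi_i(x)\exp(m_{c_ix})\,g(x)}{\sum_x\pi_i(x)\exp(m_{c_ix})}.\tag{6}$$

So (c) implies (a), and (a) clearly implies (b).

Assume (b). Two hyperplanes do not cover $\mathbb R^D$, so we can choose $y$ with $A=u^\top y\ne0$ and $B=v^\top y\ne0$. For $s\in\mathcal X$ and $t>0$, let $g_{s,t}$ send $s$ to $ty$ and every other feature to $-ty$. For this map, Eq. (6) averages $ty$ and $-ty$ with weights in the ratio $\pi_i(s)e^{\delta_i}:(1-\pi_i(s))$, where

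$$\delta_i=\sigma\big(u^\top g_{s,t}(c_i)+tB\big)-\sigma\big(u^\top g_{s,t}(c_i)-tB\big).$$

As $ty\ne-ty$, equal averages force equal ratios. Hence, for all $s$ and $t$,

$$\pi_1(s)\big(1-\pi_2(s)\big)\,e^{\delta_1-\delta_2}=\pi_2(s)\big(1-\pi_1(s)\big).\tag{7}$$

Suppose that $c_1\ne c_2$, and take $s=c_1$. By Eq. (2),

$$\delta_1-\delta_2=\sigma(tA+tB)-\sigma(tA-tB)-\sigma(-tA+tB)+\sigma(-tA-tB)=\kappa t,$$

where $\kappa=(1-\lambda)(|A+B|-|A-B|)$ is nonzero because $AB\ne0$. Moreover, $\pi_1(s)>0$ and $1-\pi_2(s)\ge\pi_2(c_2)>0$. The left side of Eq. (7) therefore varies with $t$, while the right side does not. This contradiction proves $c_1=c_2$.

It follows that $\delta_1=\delta_2$ for every $s$, and Eq. (7) reduces to $\pi_1(s)=\pi_2(s)$. This is (c). ∎

The proof used nothing about the factors $d_{ij}$ except that they are fixed and positive. The second span therefore needs no new argument.

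**Theorem 4.2.** *Fix nonzero $u,v\in\mathbb R^D$. For the Subtractive apprehension span, conditions (a) and (b) above are each equivalent to the following.*

*(c) $c_1=c_2$, $\mathsf M_1=\mathsf M_2=\mathsf M$, and there is $q>0$ such that, for all $x\in\mathsf M$,*

$$q\sum_{j\in\mathcal N_1(x)}\big(Z_1-\beta e^{\mathbf S_{1j}}\big)=\sum_{j\in\mathcal N_2(x)}\big(Z_2-\beta e^{\mathbf S_{2j}}\big).$$

*Proof.* The displayed equation is $qZ_1w_1(x)=Z_2w_2(x)$. So (c) again says that $c_1=c_2$ and $\pi_1=\pi_2$, and the preceding proof applies word for word. ∎

We say that two nodes *collide* when these equivalent conditions hold. The degree term is meant to separate colliding nodes whose multisets differ. The proof in [3] takes $n_1\ne n_2$ for granted, and we now supply this step.

**Corollary 4.3.** *Suppose that the layer uses either*

*(i) the Subtractive apprehension span, with arbitrary $\mathbf S$, or*

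*(ii) the Contractive apprehension span, with $\mathbf S_{ij}=S(c_i,c_j)$ for some function $S$.*

*If nodes $1$ and $2$ collide and $X_1\ne X_2$, then $\tilde h_1\ne\tilde h_2$ for every nowhere-zero $g$ and every score function.*

*Proof.* Write $c=c_1=c_2$. Then $\tilde h_1-\tilde h_2=\epsilon(1/n_1-1/n_2)\,g(c)$. It suffices to show that $n_1=n_2$ forces $\mu_1=\mu_2$.

In case (i), $w_i$ has sum $n_i-\beta$, so the proportional functions $w_1$ and $w_2$ are equal. For $x\in\mathsf M$,

$$\mu_i(x)-w_i(x)=\beta\sum_{j\in\mathcal N_i(x)}e^{\mathbf S_{ij}}/Z_i\in(0,1].$$

Thus $\mu_i(x)=\lfloor w_i(x)\rfloor+1$, which does not depend on $i$.

In case (ii), $w_i(x)=\mu_i(x)e^{-\beta S(c,x)}$. Hence $\mu_2=q\mu_1$, and $n_1=n_2$ gives $q=1$. ∎

**Remarks.**

1. *The contractive corollary is false for arbitrary fixed $\mathbf S$.* Take distinct features $c,x,z$ and two disjoint stars with central feature $c$, where $X_1=\{c,x,x,z\}$ and $X_2=\{c,x,z,z\}$. In each star, set $\mathbf S_{ij}=(\log2)/\beta$ for the two leaves $j$ with the repeated feature, and $\mathbf S_{ij}=0$ otherwise. Then $w_1=w_2=1$ on $\{c,x,z\}$ and $n_1=n_2=4$. So $\tilde h_1=\tilde h_2$ for all $g$, all scores and all $\epsilon$. These dissimilarities have the structural form $\|\mathbf p_i-\mathbf p_j\|^2$ used in [3]: place the repeated leaves at distance $\sqrt{(\log2)/\beta}$ from the origin, and all other nodes at the origin.

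2. *If the parameters may be chosen, both spans reach the 1-WL test.* We adapt the countable coding idea of [9]. Take $\mathbf S=0$ and zero scores, so that $\alpha_{ij}=1/n_i$. Choose real values $g(x)$ that are linearly independent over the countable field $\mathbb Q(\epsilon)$. Then $\tilde h_i$ determines all the coefficients $(\mu_i(x)+\epsilon\mathbf 1_{x=c_i})/n_i$. Their sum is $1+\epsilon/n_i$, which gives $n_i$. After multiplication by $n_i$, their integer parts give $\mu_i$, and the only non-integer marks $c_i$. The layer is thus injective in $(c_i,X_i)$. Its range is countable, so the construction can be repeated for each round of the test.

3. *The assumption $u,v\ne0$ is needed in (b).* If $u=0$ or $v=0$, then Eq. (6) depends on node $i$ only through $\pi_i$. With $\mathbf S=0$, the two ends of an isolated edge then have equal outputs even when their features differ.

4. *Earlier characterizations follow from the same proof.* Taking $d_{ij}=1$ gives Theorem 1 of [10], with the ratio of multiplicities read as a positive rational. Taking $d_{ij}$ to be the structural softmax weights of [2] gives Theorem 2 of that paper.

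## 5 Conclusion

We have derived both characterization theorems for Selective Attention from Eq. (7), an identity obtained from feature maps with two values. The argument applies to all positive factors and to each fixed attention vector with nonzero halves. The degree term separates all colliding pairs of distinct multisets for the subtractive span. For the contractive span it does so when dissimilarity is determined by features, but it can fail for structural dissimilarities.

## References

[1] T. He, Y. Liu, Y.-S. Ong, X. Wu, and X. Luo. Polarized message-passing in graph neural networks. *Artificial Intelligence* 331, 104129, 2024.

[2] T. He, Y.-S. Ong, and L. Bai. Learning conjoint attentions for graph neural nets. *NeurIPS*, 2021. arXiv:2102.03147.

[3] T. He, H. Zhou, Y.-S. Ong, and G. Cong. Not all neighbors are worth attending to: Graph selective attention networks for semi-supervised learning. arXiv:2210.07715, 2022.

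[4] R. D. Luce. *Individual Choice Behavior: A Theoretical Analysis*. Wiley, 1959.

[5] Z. Ma, H. Wu, Y. Zhang, Q. Zhang, and C. Gao. Gating and learnable temperature for graph attention mechanisms. arXiv:2605.29803, 2026.

[6] P. Plettenberg, D. Köhler, B. Sick, and J. M. Thomas. Flow-attentional graph neural networks. *TMLR*, 2025. arXiv:2506.06127.

[7] S. Sarangi, Y. Sverdlov, A. Dayan, H. Maron, and N. Dym. Finite probes suffice: Identifiability and universality for weight-space learning. arXiv:2609.33901, 2026.

[8] P. Veličković, G. Cucurull, A. Casanova, A. Romero, P. Liò, and Y. Bengio. Graph attention networks. *ICLR*, 2018.

[9] K. Xu, W. Hu, J. Leskovec, and S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

[10] S. Zhang and L. Xie. Improving attention mechanism in graph neural networks via cardinality preservation. *IJCAI*, 2020. arXiv:1907.02204.

## Appendix A: Dissimilarity that changes with the feature map

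The proofs in [3] hold $\mathbf S$ fixed, but the implemented layer uses

$$\mathbf S_{ij}=r\,\|g(c_i)-g(c_j)\|^2+R_{ij},\tag{8}$$

where $R_{ij}$ is a structural term. The same test maps handle this variant, which is not needed for Section 4. Fix $r$ and $R$. Write $w_i^g$ and $\pi_i^g$ to show the dependence on $g$, with superscript $0$ for the zero map.

**Proposition A.1.** *Use either span, with Eq. (8) and the scores in Eq. (1), where $u,v\ne0$. Then $h_1=h_2$ for every $g$ if and only if the corresponding condition (c) holds for every $g$.*

*Proof.* Eq. (6) holds with $\pi_i^g$ in place of $\pi_i$, which proves sufficiency.

Conversely, assume that $h_1=h_2$ for every $g$. Then Eq. (7) holds with $\pi_i^{g_{s,t}}$ in place of $\pi_i$. Under $g_{s,t}$, each $\mathbf S_{ij}$ is either $R_{ij}$ or $R_{ij}+4rt^2\|y\|^2$. Hence $\pi_i^{g_{s,t}}(s)=\pi_i^0(s)+O(t^2)$ as $t\downarrow0$.

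If $c_1\ne c_2$, Eq. (7) with $s=c_1$ becomes $Ke^{\kappa t}=L+O(t^2)$ for constants $K>0$ and $L$. Comparing first-order terms gives $K\kappa=0$, a contradiction. So $c_1=c_2=c$, and Eq. (7) gives

$$\pi_1^{g_{s,t}}(s)=\pi_2^{g_{s,t}}(s)\qquad\text{for all }s\in\mathcal X,\ t>0.\tag{9}$$

Letting $t\downarrow0$ yields $\pi_1^0=\pi_2^0$, and hence $\mathsf M_1=\mathsf M_2=\mathsf M$. It remains to prove $\pi_1^g=\pi_2^g$ for every $g$. This is immediate if $r=0$ or $\mathsf M=\{c\}$, so assume neither. Put $\rho_x=\exp(r\|g(c)-g(x)\|^2)$.

For the contractive span, $w_i^g(x)=w_i^0(x)\rho_x^{-\beta}$. The last factor does not depend on $i$, so proportionality is preserved.

For the subtractive span, let $\tau_i(x)=\sum_{j\in\mathcal N_i(x)}e^{R_{ij}}\big/\sum_{j\in\mathcal N_i}e^{R_{ij}}$. Then

$$\pi_i^g(x)=\frac1{n_i-\beta}\left(\mu_i(x)-\frac{\beta\,\tau_i(x)\rho_x}{\sum_z\tau_i(z)\rho_z}\right),$$

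so it suffices to show $\mu_1=\mu_2$ and $\tau_1=\tau_2$. Fix $s\in\mathsf M\setminus\{c\}$, so that $0<\tau_i(s)<1$. By Eq. (9), the two rational functions

$$F_i(\rho)=\frac1{n_i-\beta}\left(\mu_i(s)-\frac{\beta\,\tau_i(s)\rho}{\tau_i(s)\rho+1-\tau_i(s)}\right)$$

agree at the infinitely many points $\rho=\exp(4rt^2\|y\|^2)$. They are therefore identical.

Since $F_i(0)-F_i(\infty)=\beta/(n_i-\beta)$, we get $n_1=n_2$. Evaluation at $0$ then gives $\mu_1(s)=\mu_2(s)$, and evaluation at $1$ gives $\tau_1(s)=\tau_2(s)$. The values at $c$ also agree, because $\mu_i$ has sum $n_i$ and $\tau_i$ has sum $1$. ∎
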